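# A Sum Rule for Poisson Codes of a Random Walk Links the Allocation of Grid Cells to the Range of Speeds

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An animal moves at many speeds, while its spatial firing fields stay largely in place. We ask which combinations of accuracy at different speeds one set of tuning curves can provide. We consider independent Poisson neurons with peak rate $r$, a random walk with diffusion coefficient $D$ in a periodic arena of size $L$, and decoders that know $D$.

For smooth positive tuning curves whose preferred positions cover the arena uniformly, we prove an exact sum rule: the Fisher information about a sudden displacement, integrated over $D$, equals the Skaggs spatial information rate. A corresponding inequality holds for arbitrary tuning curves. We show that the fewest neurons that keep the root mean square error below a nondecreasing target $\delta(D)\le L/50$ is $r^{-1}\int dD/\delta(D)^2$, up to absolute constant factors and an additive term logarithmic in the dynamic range. This number is attained by grid modules with roughly geometric spacings and a feedforward readout with exponential kernels.

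For sinusoidal grid modules, accuracy $\delta$ also requires of order $D/(r\delta^2)$ cells, counted with weights that peak at spacing $\delta$. A weaker characterization, with delayed readout and a saturating loss, holds for all stationary trajectory statistics.

## INTRODUCTION

The efficient coding hypothesis holds that neural representations are matched to the statistics of what they represent (Barlow, 1961). Entorhinal grid cells (Hafting et al., 2005) allow a quantitative test, because their modules have measurable spacings and population sizes (Stensola et al., 2012). Most theories of this organization treat position as static (Fiete et al., 2008; Mathis et al., 2012; Wei et al., 2015). Weiss Mosheiff et al. (2016) argued that motion changes the outcome. For a random walk they found that a module of spacing $\lambda$ needs a number of cells proportional to $\lambda^{-2}$, and that leaky integration of its spikes matches the local accuracy of a Bayesian decoder.

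That theory optimizes a local error within a family of nested codes, at one value of $D$. Other studies of dynamic encoding likewise fix a family of tuning curves and a law of motion (Susemihl et al., 2013). Two questions remain. First, must a code be matched to the speed of motion, or could some code be efficient at all speeds? Second, how do grid modules with a simple readout compare with all other codes and decoders, once global errors are counted?

Here we answer both questions for the random walk. Every code has a finite budget of precision to divide among speeds (Theorems 1 and 2). Up to constants and a logarithmic overhead, every division of this budget is realized by an allocation of grid cells to modules (Theorem 3). The $\lambda^{-2}$ law and the uniform allocation of static theories arise from two different divisions.

The closest mathematical work is in communication theory. At a single speed, a bound of order $D/(Nr)$ on the squared error of $N$ neurons follows from the capacity of the Poisson channel (Kabanov, 1978; Davis, 1980) and the rate–distortion function of Brownian motion (Berger, 1970). Changing speed amounts to changing the signal-to-noise ratio. Trade-offs across noise levels are well studied for Gaussian channels (Ziv, 1970; Reznic et al., 2006; Tian et al., 2011; Köken and Tuncel, 2017), where self-similar and layered modulo codes are known to be robust (Taherzadeh and Khandani, 2008; Lev and Khina, 2021). Those works encode single samples or blocks of independent samples. We treat a continuously moving variable, which is encoded without memory and decoded in real time. Theorem 1 rests on de Bruijn's identity (Stam, 1959) and is analogous to the area theorems of estimation and coding theory (Guo et al., 2005; Méasson et al., 2009).

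## RESULTS

### Encoding of a dynamic location at different speeds

The position $X_t$ is a stationary Brownian motion on a flat torus $\mathbb T$ of side $L$, with variance $2Dt$ per coordinate. Increasing $D$ means running through the same trajectories faster.

A *code* consists of $N$ neurons that fire as conditionally independent Poisson processes with rates $f_\mu(X_t)$. The tuning curves $f_\mu:\mathbb T\to[0,r]$ are arbitrary measurable functions that do not depend on $D$. We write $\Delta(D)$ for the smallest root mean square (RMS) error of any estimate of the current position from past spikes. It includes errors of all sizes.

The spatial information rate of the population (Skaggs et al., 1993) is

$$S=\sum_\mu\Big\langle f_\mu\ln\frac{f_\mu}{\langle f_\mu\rangle}\Big\rangle\le\sum_\mu\langle f_\mu\rangle\ln\frac r{\langle f_\mu\rangle}\le\frac{Nr}{e},\tag{1}$$

where brackets average over position. It is computed from rate maps alone and does not involve the dynamics.

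Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Full definitions are in the Experimental Procedures, and proofs are in the Supplemental Information.

We begin with *homogeneous* codes. These have finitely many smooth positive tuning profiles, each present at a uniform continuum of preferred positions, as in the usual idealization of grid modules and place cell populations. Suppose the trajectory is suddenly displaced by a small vector. Let $F(D)$ be the trace of the Fisher information about this vector in the spikes before and after the displacement.

**Theorem 1 (exact sum rule).** *Every homogeneous code satisfies*

$$\int_0^\infty F(D)\,dD=S.\tag{2}$$

*Moreover $F\ge 2\Delta^{-2}(1-27\Delta^2/L^2)_+^2$, and hence*

$$\int_{\{D:\ \Delta(D)\le L/50\}}\frac{dD}{\Delta(D)^2}\le0.52\,S.$$

*The constant $0.52$ cannot be replaced by any number below $1/4$.*

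At fixed $S$, reshaping the tuning curves can therefore only move sensitivity from one speed to another. The inequality survives without any symmetry, smoothness or large-population limit.

**Theorem 2 (sum rule for all codes).** *Every code satisfies*

$$\int_{\{D:\ \Delta(D)\le L/50\}}\frac{dD}{\Delta(D)^2}\le 9S\le\frac{9Nr}{e}.\tag{3}$$

*This remains true if the decoder may also use future spikes.*

The restriction on $\Delta$ excludes speeds at which the error is comparable to the arena. Some such restriction is needed, since guessing achieves an error below $L$ at every speed.

Theorem 2 answers the first question. If $\Delta(D)^2\le KD/(Nr)\le(L/50)^2$ throughout $[D_1,D_2]$, then

$$K\ge0.3\ln(D_2/D_1).$$

No fixed code stays close to the single-speed limit over a very wide range of speeds.

### Optimal population sizes

Call spacings $L=\lambda_1>\lambda_2>\cdots$ a *ladder* if successive ratios lie in $[5/4,2]$. This range includes the measured ratio of about 1.4. From now on, grid modules have finitely many cells and the sinusoidal tuning curves of Eq. (10).

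**Theorem 3 (the number of neurons needed).** *Let $\delta:(0,D_{\max}]\to[\delta_0,L/50]$ be nondecreasing, with $\delta_0>0$. Let $N^*$ be the smallest number of neurons in any code with $\Delta(D)\le\delta(D)$ for all $D\le D_{\max}$. Then*

$$0.3\,A\le N^*\le CA+C\ln\frac L{\delta_0},\qquad A=\frac1r\int_0^{D_{\max}}\frac{dD}{\delta(D)^2}.\tag{4}$$

*The upper bound is attained by grid modules on an initial segment of any infinite ladder, read out by the exponential kernel decoder of Eq. (7).*

Thus $N^*\asymp A$ whenever the dynamic range $L/\delta_0$ is at most $e^A$. Monotonicity of the target costs no generality, because $\Delta$ is itself nondecreasing.

The construction starts from the allocation

$$\nu_i=\frac{D_i}{r\lambda_i^2},\tag{5}$$

where $D_i$ is the largest diffusion coefficient at which the target is below a fixed multiple of $\lambda_i$. It then smooths these numbers over neighboring modules and rounds them up. Smoothing increases the total by a constant factor and flattens any decay steeper than $\lambda^{-1}$.

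The same theorem gives the best average error when $D$ varies between episodes of behavior.

**Corollary 1.** *Let $D$ have a nonincreasing density $p$ on $(0,D_{\max}]$ that is bounded above and away from zero. For all sufficiently large $N$,*

$$\inf_{\text{codes}}\int p(D)\Delta(D)^2\,dD\asymp\frac1{Nr}\Big(\int\sqrt{p(D)}\,dD\Big)^2.$$

*This order is attained by a grid code with target $\delta^2\propto p^{-1/2}$.*

Over the range of spacings to which each requirement applies, Eq. (5) gives the following allocations.

| Requirement | Allocation before smoothing |
|---|---|
| Fixed accuracy up to a top speed | $\nu\propto\lambda^{-2}$ |
| Equal efficiency across speeds, $\delta^2\propto D$ | uniform |
| Small average error, $p\propto D^{-a}$ | $\nu\propto\lambda^{4/a-2}$ |

The first row is the law of Weiss Mosheiff et al. (2016). The last row approaches it as fast movements become rare.

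One might expect an ideal observer to escape Eq. (5) by combining incommensurate modules (Fiete et al., 2008). The next theorem limits what such combinations can achieve.

**Theorem 4 (cells are needed at the scale of the error).** *Consider any finite set of grid modules, with arbitrary spacings $\lambda_i$, orientations and sizes $n_i$. If $\Delta(D)\le\delta\le L/50$, then*

$$\sum_i n_i\min\Big(\frac{\delta^2}{\lambda_i^2},\frac{\lambda_i}{\delta}\Big)\ge\frac{cD}{r\delta^2}.\tag{6}$$

The discount on coarse modules is the familiar scaling of Fisher information. The discount on fine modules is caused by motion: a fine module fails to help when the animal crosses its fields faster than its spikes can report them.

### Implications for dynamic readout

We use the decoder of Weiss Mosheiff et al. (2016), with their time constants up to a numerical factor:

$$\hat X_t=\arg\max_x\sum_i\ \sum_{\substack{\text{spikes }(t',\mu)\text{ of module }i\\ t'<t}}e^{-(t-t')/\tau_i}\ln f_\mu(x),\qquad\tau_i=\frac{\lambda_i}{\sqrt{Dn_ir}}.\tag{7}$$

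Call an allocation *$\theta$-regular* if $n_i\le2n_j\max(\lambda_i/\lambda_j,\lambda_j/\lambda_i)^\theta$ for all $i,j$. Let $\lambda_*(D)$ be the smallest spacing for which $n_ir\lambda_i^2\ge D$, or $L$ if there is none.

**Theorem 5 (global accuracy of the simple readout).** *For a $\theta$-regular allocation on a finite ladder, with $0<\theta<2$, the decoder (7) has RMS error at most $C_\theta\lambda_*(D)$ for every $D$. The constant depends only on $\theta$.*

The bound includes all ambiguity errors and does not grow with the number of modules. As the animal speeds up, fine modules lose track and the error rises to the scale of the finest remaining one. The modules that have lost track need not be switched off.

**Corollary 2.** *On a ladder of $m$ modules, let each $n_i$ be within a factor $\sqrt2$ of $n_1(L/\lambda_i)^s$, where $-2<s<1$. For all $D\ge n_mr\lambda_m^2$, both the Bayesian decoder and the decoder (7) have RMS error of order $\lambda_*(D)$, with constants depending only on $s$.*

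### Other trajectory statistics

Now let $X$ be any stationary process on $\mathbb T$ with right-continuous paths. It need not be Gaussian or Markov. At speed $v$ the position is $X_{vt}$, and the averages in Eq. (1) use the stationary distribution.

We use the saturating distance $d_\lambda(x,y)=\min(1,|x-y|/\lambda)$. A code *resolves $\lambda$ with tolerance $\eta$* if its optimal RMS error in $d_\lambda$, using past and future spikes, is at most $\eta$. Let $R(\lambda,\eta)$ be the rate–distortion function of $X$ for this criterion, at unit speed.

**Theorem 6.** *Let $\lambda:(0,v_{\max}]\to[\lambda_0,L]$ be nondecreasing, with $\lambda_0>0$, and let $\eta>0$.*

*(a) Any code that resolves $\lambda(v)$ with tolerance $\eta$ at every $v\le v_{\max}$ satisfies*

$$\int_0^{v_{\max}}R(\lambda(v),3\eta)\,dv\le(2\ln2)\,S.\tag{8}$$

*(b) There is a grid code that resolves $\lambda(v)$ with tolerance $C\eta$ at every $v\le v_{\max}$ and has*

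$$N\le\frac C{r\eta^2}\int_0^{v_{\max}}R(\lambda(v),\eta)\,dv+C\ln^2\frac{2L}{\lambda_0}.\tag{9}$$

In this construction an octave of speeds near $v$ receives a number of cells proportional to $vR(\lambda,\eta)$, with spacings near the required resolution $\lambda$. For a planar random walk, scaling gives $R\propto\lambda^{-2}$, which recovers the form of Eq. (5).

## DISCUSSION

In summary, a fixed Poisson code for a random walk must trade accuracy at one speed against accuracy at others, and its spatial information rate sets the budget. Up to constants and a logarithmic number of cells, geometric grid modules with leaky integration realize every trade-off available to any code. Module sizes alone suffice to select among these trade-offs.

This suggests an experimental comparison. If module sizes follow Eq. (5), then $n_i\lambda_i^2$ measures the fastest motion that module $i$ is meant to follow. Animals with a broader range of speeds should then have a flatter allocation.

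The analysis assumes a periodic arena and a speed that is constant during decoding. The decoder knows this speed, which entorhinal speed cells could supply (Kropff et al., 2015). The lower bound in Theorem 3 also covers speed-dependent firing gains with peak rate $r$, since lowering a gain only deletes spikes. It does not cover fields that change size with speed.

Several questions remain open. The best constant in the inequality of Theorem 1 lies between $1/4$ and $0.52$. Theorem 4 does not determine the Bayesian error for allocations as steep as $\lambda^{-1}$. The bounds in Theorem 6 differ in tolerance and by a factor $\eta^{-2}$. Finally, optimality up to constants selects neither a particular spacing ratio nor hexagonal symmetry. It has been argued that efficient coding alone cannot explain modular structure (Dorrell and Whittington, 2026). Our results show that, in this task, that structure costs little.

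## EXPERIMENTAL PROCEDURES

**Arena and estimators**

We take $\mathbb T=\mathbb C/L\Lambda$, where $\Lambda=\mathbb Z+\mathbb Ze^{i\pi/3}$. The distance of $u$ from the origin of $\mathbb T$ is $|u|$.

Any estimator can be approximated in probability by one that uses a bounded time window. Our losses are bounded and continuous, so optimal errors are infima over such estimators. Randomization does not reduce these errors.

In the trajectory's own clock, motion at speed $v$ produces firing rates $f_\mu/v$. Spikes at a higher speed can therefore be simulated by random deletion, which shows that optimal errors are nondecreasing in speed.

**Homogeneous codes**

Spikes of type $i$ occur at a constant rate $\rho_i$. Each carries the preferred position $X_t-\xi$ of the cell that fired, which we call its mark. The offsets $\xi$ are independent and have a smooth positive density $g_i$ relative to the uniform probability measure. Equation (1) becomes $S=\sum_i\rho_i\langle g_i\ln g_i\rangle$.

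Let $F_{a,b}(D)$ be the trace of the Fisher information at $u=0$ in the spikes during $[-a,b]$, when the trajectory is $X_t+u\mathbf 1_{t>0}$. Adding data cannot reduce Fisher information, so $F_{a,b}$ is nondecreasing in $a$ and $b$. Its limit is $F(D)$.

**Grid modules**

Let $k_1,k_2,k_3$ be shortest vectors of the reciprocal lattice of $\Lambda$, at angles of $120^\circ$. Their length is $4\pi/\sqrt3$. A module is specified by a nonzero $q\in\Lambda$, which fixes its orientation and its spacing $\lambda=L/|q|$. Its $n$ cells are divided equally among the nine phases $\varphi\in(\tfrac13\Lambda)/\Lambda$, with tuning curves

$$f_\varphi(x)=\frac r2\Big[1+w\Big(\frac{qx}L-\varphi\Big)\Big],\qquad w(y)=\frac13\sum_{j=1}^3\cos(k_j\cdot y).\tag{10}$$

These rates lie in $[r/4,r]$ and have spatial mean $r/2$.

**Rate–distortion function**

For a continuous metric $d$ on $\mathbb T$ and jointly distributed paths on $[0,T]$, put

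$$\|X-Z\|^2=\frac1T\int_0^T\mathbb E\,d(X_t,Z_t)^2dt.$$

Let $R_{d,T}(\varepsilon)$ be the infimum of $I(X;Z)/T$ subject to $\|X-Z\|\le\varepsilon$, and let

$$R_d(\varepsilon)=\sup_{\varepsilon'>\varepsilon}\liminf_{T\to\infty}R_{d,T}(\varepsilon').$$

In Theorem 6, $R(\lambda,\eta)=R_{d_\lambda}(\eta)$.

## SUPPLEMENTAL INFORMATION

### S1. The exact sum rule (Theorem 1)

**The identity.** Condition on the types and times $t_1<\dots<t_n$ of the spikes in $[0,T]$. Their law depends neither on $D$ nor on a displacement. Let $p_D$ be the joint density of the marks relative to the uniform probability measure. It is smooth and positive.

Write $\nabla_j$ for the gradient with respect to a common shift of all marks after the $j$th. The motion between $t_j$ and $t_{j+1}$ adds one Gaussian vector to all these marks. Hence

$$\partial_Dp_D=\sum_{j<n}(t_{j+1}-t_j)\nabla_j^2p_D.$$

Integration by parts gives

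$$-\frac d{dD}\int p_D\ln p_D=\sum_{j<n}(t_{j+1}-t_j)\int\frac{|\nabla_jp_D|^2}{p_D}.\tag{11}$$

The $j$th integral on the right is the conditional Fisher information about a displacement at any time in $(t_j,t_{j+1})$. A displacement before $t_1$ or after $t_n$ leaves the law of the marks unchanged. The expectation of the right side is therefore $\int_0^TF_{t,T-t}(D)\,dt$.

As $D\to\infty$, $p_D\to1$ uniformly. At $D=0$ the position is static, and

$$\mathbb E\int p_0\ln p_0=TS-I(X_0;\text{spikes}).$$

The last term is $o(T)$. Indeed, comparison with the uniform mixture over an $\varepsilon$-net of $M_\varepsilon$ positions bounds it by $\ln M_\varepsilon+T\omega(\varepsilon)$. Here $\omega(\varepsilon)$ is the largest Kullback–Leibler (KL) rate between positions within distance $\varepsilon$, and it tends to zero with $\varepsilon$.

Integrating Eq. (11) over $D$ and taking expectations now yields

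$$\int_0^\infty\!\!\int_0^1F_{sT,(1-s)T}(D)\,ds\,dD=S-o(1).$$

Monotone convergence as $T\to\infty$ proves Eq. (2).

**The bound on the error.** Take an estimator of $X_0$ from a bounded window of past spikes, with RMS error $\varepsilon$. Randomize it by adding one uniform shift to all marks and subtracting that shift from the output. This preserves the law of its error.

Apply the time-reversed estimator, with an independent shift, to the spikes after the displacement $u$. The two errors $e_-,e_+$, taken as shortest planar vectors, are independent and identically distributed. Their law does not depend on $u$. The difference of the two estimates is $u+e$ modulo $L\Lambda$, where $e=e_+-e_-$ and $\mathbb E|e|^2\le2\varepsilon^2$.

Put $\psi(x)=-\nabla[w(x/L)]$ and $\kappa^2=16\pi^2/(3L^2)$. Since $\sum_jk_jk_j^{\mathsf T}=\frac32|k_1|^2\,\mathrm{Id}$, we have

$$|\psi(x)|\le\frac{\kappa^2|x|}2,\qquad\operatorname{div}\psi(x)=\kappa^2w(x/L)\ge\kappa^2\Big(1-\frac{\kappa^2|x|^2}4\Big).$$

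Differentiating $\mathbb E\psi(u+e)$ at $u=0$ shows that $\mathbb E\operatorname{div}\psi(e)$ is the expected scalar product of $\psi(e)$ with the score. By Cauchy–Schwarz,

$$F\ge\frac{(\mathbb E\operatorname{div}\psi(e))^2}{\mathbb E|\psi(e)|^2}\ge\frac2{\varepsilon^2}\Big(1-\frac{\kappa^2\varepsilon^2}2\Big)_+^2.$$

Let $\varepsilon\to\Delta$ and use $\kappa^2/2<27/L^2$. When $\Delta\le L/50$ the squared factor exceeds $0.978$, which gives the constant $0.52$.

**The lower limit on the constant.** Take one cell type, of rate $\rho$, whose profile is a wrapped Gaussian with variance $\sigma^2$ per coordinate. As $\sigma\to0$, $S=\rho\ln(L^2/\sigma^2)+O(\rho)$. Reporting the last mark gives $\Delta^2\le2\sigma^2+4D/\rho$. The integral is therefore at least

$$\frac\rho4\ln\frac{(L/50)^2}{2\sigma^2}=\Big(\frac14-o(1)\Big)S.\qquad\blacksquare$$

### S2. Arbitrary codes (Theorems 2 and 6a)

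The idea is to compare two copies of the population. If each tracks the trajectory, they must share information. Together, they act as one population observing motion at half the speed.

Let $Y$ be the spikes emitted at speed $v$ along the stretch $(X_t)_{0\le t\le T}$, and let $I_T(v)=I(X;Y)$. Let $G_T(v)\ge0$ be the KL divergence of the law of $Y$ from independent Poisson firing at the mean rates. The Poisson likelihood formula gives

$$I_T(v)+G_T(v)=TS/v.\tag{12}$$

**Lemma 1.** *If the optimal RMS error in the metric $d$ at speed $v$, using all spikes, is at most $\varepsilon$, then*

$$\liminf_{T\to\infty}\frac{2I_T(v)-I_T(v/2)}T\ge R_d(3\varepsilon).$$

*The numerator is nonnegative for every $T$ and $v$.*

*Proof.* Let $Y,Y'$ be independent copies given $X$. Their superposition has the spike law at speed $v/2$. It is sufficient for $X$, because the assignment of its spikes to the two copies consists of fair coin flips. Thus

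$$I(Y;Y')=I(X;Y)+I(X;Y')-I(X;Y,Y')=2I_T(v)-I_T(v/2).$$

Fix $\varepsilon'>\varepsilon$. For large $T$, sliding a bounded-window estimator along the record gives a path estimate with $\|X-\hat X(Y)\|\le\varepsilon'$.

Draw $Y''$ from the conditional law of $Y'$ given $Y$, without further access to $X$. Put $Z=\hat X(Y'')$. Since $(Y,Y'')$ has the law of $(Y,Y')$,

$$\|X-Z\|\le\|X-\hat X(Y)\|+\|\hat X(Y)-\hat X(Y')\|\le3\varepsilon'.$$

The chain $X\to Y\to Y''\to Z$ is Markov, so $I(X;Z)\le I(Y;Y'')=I(Y;Y')$. Hence $I(Y;Y')\ge TR_{d,T}(3\varepsilon')$. ∎

The function $\phi_T(v)=vI_T(v)/T$ lies in $[0,S]$ by Eq. (12), and

$$\phi_T(v)-\phi_T(v/2)=\frac v2\cdot\frac{2I_T(v)-I_T(v/2)}T.$$

Suppose Lemma 1 applies with metric $d_v$ and error $\varepsilon_v$ for $v$ in an interval. Put $\mathcal R(v)=R_{d_v}(3\varepsilon_v)$ on that interval and zero elsewhere. In both applications $\mathcal R$ is monotone, hence measurable.

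Sum the last display over finitely many consecutive speeds $v_k=2^kv_0$. The sum telescopes and is at most $S$. Letting $T\to\infty$ and then enlarging the range of $k$ gives

$$\sum_{k\in\mathbb Z}v_k\mathcal R(v_k)\le2S.$$

Integrating against $dv_0/v_0$ over $[1,2]$ gives

$$\int\mathcal R(v)\,dv\le(2\ln2)S.\tag{13}$$

This proves Theorem 6(a). For Theorem 2 we need Shannon's lower bound on the torus.

**Lemma 2.** *For the random walk with coefficient $D$ and the ordinary distance, $R_d(\varepsilon)\ge1.45D/\varepsilon^2$ whenever $\varepsilon<L/16$.*

*Proof.* Choose a step $h$ with $4Dh=e\varepsilon^2$. A planar increment $B$ over this step has differential entropy $\ln(\pi e\varepsilon^2)+1$. Reduction modulo $L\Lambda$ loses at most $H(J)$, where $J$ is the point of $L\Lambda$ nearest to $B$.

We have $|J|\le2|B|\mathbf 1_{|B|\ge L/2}$, and $|B|^2$ is exponential with mean less than $eL^2/256$. Thus $\mathbb E|J|^2\le2e^{-23}L^2$. Gibbs' inequality gives

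$$H(J)\le10\,\mathbb E|J|^2/L^2+\ln\sum_{z\in\Lambda}e^{-10|z|^2}<0.01.$$

Suppose $\|X-Z\|\le\varepsilon$, and let $m=\lfloor T/h\rfloor$. For some offset, $m$ samples at spacing $h$ have average mean square error at most $\varepsilon^2T/(mh)$. The joint entropy of the sampled positions is at least $m[\ln(\pi e\varepsilon^2)+0.99]$. By the Gaussian maximum entropy bound and concavity, their entropy given $Z$ is at most $m\ln[\pi e\varepsilon^2T/(mh)]$.

It follows that $\liminf_TR_{d,T}(\varepsilon)\ge0.99/h\ge1.45D/\varepsilon^2$. Applying this to $\varepsilon'\downarrow\varepsilon$ proves the lemma. ∎

Now apply Eq. (13) to the walk with unit coefficient, so that $v=D$, on the interval where $\Delta\le L/50$. There $\mathcal R(D)\ge1.45/(9\Delta^2)$. Since $18\ln2/1.45<9$, Theorem 2 follows. ∎

### S3. Identities for one module

The function $1-w$ vanishes exactly on $\Lambda$ and has a positive definite Hessian there. Hence $1-w(y)\asymp\operatorname{dist}(y,\Lambda)^2$. For a module, put

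$$b(u)=[1-w(qu/L)]^{1/2}.$$

Then $b(u)\le C\min(1,|u|/\lambda)$, and $b(u)\ge c|u|/\lambda$ when $|u|\le\lambda/2$.

The average of $e^{ik\cdot\varphi}$ over the nine phases vanishes for every nonzero reciprocal vector shorter than $3|k_1|$. Expanding the cosines in Eq. (10), and summing over the cells of the module, therefore gives

$$\sum_\mu f_\mu(x)=\frac{nr}2,\qquad\sum_\mu\Big(f_\mu(x)-\frac r2\Big)\Big(f_\mu(y)-\frac r2\Big)=\frac{nr^2}{24}\,w\Big(\frac{q(x-y)}L\Big).\tag{14}$$

In particular, $\sum_\mu(f_\mu(x)-f_\mu(y))^2=nr^2b(x-y)^2/12$. All rates lie in $[r/4,r]$, so the KL and Hellinger rates satisfy

$$\begin{aligned}K(x,y)&:=\sum_\mu f_\mu(x)\ln\frac{f_\mu(x)}{f_\mu(y)}\asymp nr\,b(x-y)^2,\\ H(x,y)&:=\frac12\sum_\mu\Big(\sqrt{f_\mu(x)}-\sqrt{f_\mu(y)}\Big)^2\asymp nr\,b(x-y)^2.\end{aligned}\tag{15}$$

Because there are only nine distinct tuning curves, each also satisfies $|\ln(f_\varphi(x)/f_\varphi(y))|\le Cb(x-y)$.

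### S4. The exponential kernel decoder (Theorem 5)

In this section constants may depend on $\theta$. If no module satisfies $n_ir\lambda_i^2\ge D$, the claim is trivial. Otherwise take $t=0$ and put

$$a_i=n_ir\tau_i=\lambda_i\sqrt{n_ir/D},\qquad\text{so that}\qquad D\tau_i/\lambda_i^2=1/a_i.$$

Let $\alpha=1-\theta/2$. For $\lambda_i\ge\lambda_j$, regularity gives

$$2^{-1/2}(\lambda_i/\lambda_j)^\alpha\le a_i/a_j\le2^{1/2}(\lambda_i/\lambda_j)^{2-\alpha}.\tag{16}$$

In particular, $a_j\ge2^{-1/2}(\lambda_j/\lambda_*)^\alpha$ whenever $\lambda_j\ge\lambda_*$.

**Fluctuations of the filtered counts.** Let $A_{i\varphi}$ be the exponentially weighted spike count of the cells with phase $\varphi$ in module $i$. Set

$$W_i=\sum_\varphi\Big|A_{i\varphi}-\frac{n_i\tau_i}9f_{i\varphi}(X_0)\Big|.$$

Fix an even integer $p\ge6/\alpha$. Given the trajectory, $A_{i\varphi}$ is a Poisson integral of a kernel with values in $[0,1]$. All its cumulants thus lie in $[0,a_i]$, and its $p$th central moment is at most $C(a_i+a_i^{p/2})$.

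Its conditional mean differs from $n_i\tau_if_{i\varphi}(X_0)/9$ by at most

$$Ca_i\int_0^\infty\frac{|X_{-s}-X_0|}{\lambda_i}\,e^{-s/\tau_i}\frac{ds}{\tau_i}.$$

This quantity has $L^p$ norm at most $Ca_i\sqrt{D\tau_i}/\lambda_i=Ca_i^{1/2}$. Consequently,

$$\|W_i\|_p\le C(a_i^{1/2}+a_i^{1/p}).\tag{17}$$

**What an error implies.** Let $u=\hat X_0-X_0$. By Section S3, module $i$ contributes at most $-ca_ib_i(u)^2+CW_ib_i(u)$ to the objective (7) at $\hat X_0$ minus its value at $X_0$. The total difference is nonnegative, so

$$\sum_ia_ib_i(u)^2\le C\sum_iW_ib_i(u).\tag{18}$$

Suppose $|u|>\lambda_*/2$. If $|u|\le L/2$, let $\lambda_j$ be the smallest spacing that is at least $2|u|$. The ladder condition gives $|u|/\lambda_j\in(1/4,1/2]$. If $|u|>L/2$, take $j=1$. In either case $\lambda_j\ge\lambda_*$, $|u|\le\lambda_j$ and $b_j(u)\ge c$. Equation (18) then implies

$$a_j\le C\,\Xi_j,\qquad\Xi_j:=\sum_iW_i\min(1,\lambda_j/\lambda_i).\tag{19}$$

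**Summation over scales.** Fix $j$ with $\lambda_j\ge\lambda_*$. By Eqs. (16) and (17),

$$\|\Xi_j\|_p\le Ca_j^{1/2}\Big[\sum_{\lambda_i\le\lambda_j}(\lambda_i/\lambda_j)^{\alpha/p}+\sum_{\lambda_i>\lambda_j}(\lambda_j/\lambda_i)^{\alpha/2}\Big]\le Ca_j^{1/2}.$$

This step uses only the triangle inequality, so correlations between modules do not matter. By Markov's inequality, the event (19) has probability at most $Ca_j^{-p/2}\le C(\lambda_*/\lambda_j)^3$. Therefore

$$\mathbb E|u|^2\le\frac{\lambda_*^2}4+C\sum_{\lambda_j\ge\lambda_*}\lambda_j^2(\lambda_*/\lambda_j)^3\le C\lambda_*^2.\qquad\blacksquare$$

### S5. Population sizes (Theorem 3 and Corollary 1)

The lower bound in Eq. (4) follows from Eq. (3), since $e/9>0.3$.

For the upper bound, let $C_1\ge1$ be the constant of Theorem 5 for $\theta=1$, and put $\delta'=\delta/(2C_1)$. End the ladder at the first spacing $\lambda_m\le\delta_0/(2C_1)$. Then $m\le C\ln(L/\delta_0)$.

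Let $D_i$ be the length of the interval $\{D:\delta'(D)\le\lambda_i\}$, and define $\nu_i$ by Eq. (5). Summing a geometric series gives

$$\sum_i\nu_i=\frac1r\int_0^{D_{\max}}\sum_{\lambda_i\ge\delta'(D)}\lambda_i^{-2}\,dD\le CA.$$

Let $n_i$ be

$$9+\sum_j\nu_j\min(\lambda_i/\lambda_j,\lambda_j/\lambda_i),$$

rounded up to a multiple of nine. Rounding increases each size by at most a factor two. The allocation is therefore 1-regular, with $n_i\ge\nu_i$ and $\sum_in_i\le C(A+m)$.

Given $D$, let $\lambda_i$ be the smallest spacing that is at least $\delta'(D)$. Then $\lambda_i\le2\delta'(D)$, and $D_i\ge D$ by monotonicity. Hence $\lambda_*(D)\le2\delta'(D)$, and Theorem 5 bounds the error by $\delta(D)$. ∎

For Corollary 1, Cauchy–Schwarz and Eq. (3) give

$$\Big(\int\sqrt p\Big)^2\le\Big(\int p\Delta^2\Big)\Big(\frac{9Nr}e+\frac{2500D_{\max}}{L^2}\Big).$$

This is the lower bound for large $N$. For the upper bound, apply Theorem 3 to

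$$\delta(D)^2=\frac{2C\int\sqrt p}{Nr\sqrt{p(D)}},$$

with $C$ as in Eq. (4). Then $CA=N/2$. For large $N$ we also have $\delta\le L/50$, and the logarithmic term is at most $N/2$. ∎

### S6. The necessary allocation (Theorem 4 and Corollary 2)

Apply Lemmas 1 and 2 to the walk with coefficient $D$, at $v=1$. By Eq. (12),

$$\liminf_{T\to\infty}\frac{G_T(1/2)-2G_T(1)}T\ge\frac{cD}{\delta^2}.\tag{20}$$

Call a module *coarse* if $\lambda_i\ge\delta$ and *fine* otherwise. Let $S_{\rm c}$ be the spatial information rate of the coarse modules. We bound the two terms in Eq. (20) so that their contributions from $S_{\rm c}$ cancel.

**Lower bound on $G_T(1)$.** Let $P_0$ be the law of Poisson firing at the mean rates. Choose an estimate $\hat X_t$ from spikes strictly before $t$, with RMS error at most $2\delta$ after a bounded initial period. Let $Q$ be the law under which coarse cells have predictable intensities $f_\mu(\hat X_t)$ and fine cells fire at rate $r/2$.

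Nonnegativity of KL divergence gives $G_T(1)\ge\mathbb E\ln(dQ/dP_0)$. The point process likelihood formula and Eq. (15) then yield

$$\begin{aligned}G_T(1)&\ge TS_{\rm c}-\int_0^T\sum_{\rm coarse}\mathbb EK_i(X_t,\hat X_t)\,dt\\&\ge TS_{\rm c}-CTr\delta^2\sum_{\rm coarse}\frac{n_i}{\lambda_i^2}-O(1).\end{aligned}\tag{21}$$

**Upper bound on $G_T(1/2)$.** All rates are now doubled. Coarse and fine spikes are independent given the trajectory. The chain rule and convexity of KL divergence therefore give

$$G_T(1/2)\le2TS_{\rm c}+G^{\rm f},$$

where $G^{\rm f}$ is the divergence for the fine spikes alone.

By Jensen's inequality, $G^{\rm f}$ is at most the logarithm of the second moment of their likelihood ratio under the reference law. Write that moment using two independent walks $X,X'$. The Poisson exponential formula and Eq. (14) give

$$G^{\rm f}\le\ln\mathbb E\exp\int_0^TV(U_t)\,dt,\qquad U=X-X',\qquad V(u)=\sum_{\rm fine}\frac{n_ir}6\,w\Big(\frac{q_iu}L\Big).$$

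Define

$$\chi(u)=\sum_{\rm fine}\frac{n_ir}6\,\frac{3\lambda_i^2}{16\pi^2}\,w\Big(\frac{q_iu}L\Big).$$

Then $-\nabla^2\chi=V$ and $\|\nabla\chi\|_\infty\le Cr\sum_{\rm fine}n_i\lambda_i$. The process $U$ has generator $2D\nabla^2$, so Itô's formula gives

$$2D\int_0^TV(U_t)\,dt=M_T+\chi(U_0)-\chi(U_T).$$

Here $M$ is a continuous martingale with $\langle M\rangle_T\le4DT\|\nabla\chi\|_\infty^2$. The exponential martingale bound gives

$$\mathbb Ee^{M_T/(2D)}\le\exp\big(T\|\nabla\chi\|_\infty^2/(2D)\big).$$

Since $\chi$ is bounded,

$$G_T(1/2)\le2TS_{\rm c}+\frac{CTr^2}D\Big(\sum_{\rm fine}n_i\lambda_i\Big)^2+O(1).\tag{22}$$

**Conclusion.** Combining Eqs. (20)–(22) yields

$$\frac{cD}{\delta^2}\le r\delta^2\sum_{\rm coarse}\frac{n_i}{\lambda_i^2}+\frac{r^2}D\Big(\sum_{\rm fine}n_i\lambda_i\Big)^2.$$

One of the two terms is at least half the left side. Either alternative gives Eq. (6). ∎

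For Corollary 2, define $\ell$ by $n_1rL^s\ell^{2-s}=D$. Every spacing above a sufficiently large multiple of $\ell$ satisfies $n_ir\lambda_i^2\ge D$. The assumption on $D$ gives $\ell\ge c_s\lambda_m$. Hence $\lambda_*\le C_s\ell$.

For $-2<s<1$, the left side of Eq. (6) is bounded by two geometric series and is at most $C_sn_1(L/\delta)^s$. Thus either $\Delta>L/50$ or $\Delta\ge c_s\ell$. In both cases $\Delta\ge c_s\lambda_*$. Theorem 5 supplies the matching upper bound for both decoders. ∎

### S7. Grid codes for general trajectories (Theorem 6b)

**Modules for one scale.** Let $\ell=L/J$, where $J$ is a power of two. We claim that there are $M\le C\ln(2J)$ integers $q_i\in[J,2J]$ such that

$$B(u):=\frac1M\sum_{i=1}^Mb_i(u)^2\asymp d_\ell(u,0)^2\quad\text{for all }u.\tag{23}$$

The upper bound, and the lower bound for $|u|\le\ell/4$, hold for every choice by Section S3.

If $|u|\ge\ell/4$, then $1-w(u/L)\ge c/J^2$. Some angle $\vartheta=k_j\cdot u/L$ therefore has $|\sin(\vartheta/2)|\ge c/J$. For $q$ uniform on $\{J,\dots,2J\}$,

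$$|\mathbb Ee^{iq\vartheta}|=\frac{|\sin((J+1)\vartheta/2)|}{(J+1)|\sin(\vartheta/2)|}\le1-c.$$

Hence $\mathbb Eb(u)^2\ge c$. Choose the $q_i$ independently from this distribution. The function $B$ is $C/\ell$-Lipschitz, so it suffices to control it on a net of $O(J^2)$ points. Hoeffding's inequality and a union bound then give Eq. (23) with positive probability.

**Decoding at one scale.** Divide $n$ cells equally among these modules. We use the tempered posterior argument of Zhang (2006).

Let $P_z$, with density $p_z$, be the law of their spikes at speed $v$ along a path $z$ on $[0,T]$. Put

$$\mathcal H(x,z)=-\ln\mathbb E_x(p_z/p_x)^{1/2}=\frac1v\int_0^T\sum_iH_i(x_t,z_t)\,dt.$$

By Eqs. (15) and (23),

$$\mathcal H(x,z)\asymp\mathrm{KL}(P_x\|P_z)\asymp\frac{nr}v\int_0^Td_\ell(x_t,z_t)^2dt.\tag{24}$$

For any $\epsilon>0$, choose $T$ and a reproduction $Z$ with $\|X-Z\|\le2\eta$ and $I(X;Z)\le T[R(\ell,\eta)+\epsilon]$. Let $Q$ be the law of $Z$. Given the spikes, the decoder draws $\hat Z$ from $\pi(dz)\propto p_z^{1/2}Q(dz)$.

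The Gibbs variational inequality gives

$$\int\Big[\mathcal H(X,z)+\frac12\ln\frac{p_z}{p_X}\Big]\pi(dz)-\mathrm{KL}(\pi\|Q)\le\ln\int e^{\mathcal H(X,z)}\Big(\frac{p_z}{p_X}\Big)^{1/2}Q(dz).$$

The integral on the right has expectation one, so its logarithm has nonpositive expectation. Thus

$$\mathbb E\mathcal H(X,\hat Z)\le\mathbb E\Big[\frac12\int\ln\frac{p_X}{p_z}\,\pi(dz)+\mathrm{KL}(\pi\|Q)\Big].$$

The measure $\pi$ minimizes the bracket. Replacing it by the conditional law of $Z$ given $X$ bounds the right side by $\frac12\mathbb E\,\mathrm{KL}(P_X\|P_Z)+I(X;Z)$. By Eq. (24),

$$\|X-\hat Z\|^2\le C\eta^2+\frac{Cv[R(\ell,\eta)+\epsilon]}{nr}.$$

At some time in $[0,T]$ the mean square error is no larger than this average. Stationarity turns that estimate into an estimate of $X_0$. The population therefore resolves $\ell$ with tolerance $C\eta$ whenever $n\ge vR(\ell,\eta)/(r\eta^2)$.

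**All speeds.** Put $v_k=2^{-k}v_{\max}$ for $k\ge0$. Let $\ell_k$ be the smallest number of the form $L2^{-j}$ that is at least $\lambda(v_{k+1})$. Assign $v_kR(\ell_k,\eta)/(r\eta^2)$ cells to scale $\ell_k$, adding the assignments when scales coincide.

For $v\in(v_{k+1},v_k]$ we have $d_{\lambda(v)}\le2d_{\ell_k}$, so these cells resolve $\lambda(v)$ with tolerance $C\eta$. Since $R$ is nonincreasing in its first argument,

$$v_kR(\ell_k,\eta)\le4\int_{v_{k+2}}^{v_{k+1}}R(\lambda(v),\eta)\,dv.$$

Summing over $k$ gives the first term in Eq. (9). At most $\log_2(2L/\lambda_0)$ scales are used. Rounding each population up to a positive multiple of $9M$ gives the second term. ∎

## REFERENCES

Barlow, H.B., 1961. Possible principles underlying the transformation of sensory messages. In *Sensory Communication*, MIT Press.

Berger, T., 1970. Information rates of Wiener processes. IEEE Trans. Inf. Theory 16, 134–139.

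Davis, M.H.A., 1980. Capacity and cutoff rate for Poisson-type channels. IEEE Trans. Inf. Theory 26, 710–715.

Dorrell, W., Whittington, J.C.R., 2026. If grid cells are the answer, what is the question? A review of normative grid cell theory. arXiv:2601.12424.

Fiete, I.R., Burak, Y., Brookings, T., 2008. What grid cells convey about rat location. J. Neurosci. 28, 6858–6871.

Guo, D., Shamai, S., Verdú, S., 2005. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory 51, 1261–1282.

Hafting, T., Fyhn, M., Molden, S., Moser, M.-B., Moser, E.I., 2005. Microstructure of a spatial map in the entorhinal cortex. Nature 436, 801–806.

Kabanov, Y.M., 1978. The capacity of a channel of the Poisson type. Theory Probab. Appl. 23, 143–147.

Köken, E., Tuncel, E., 2017. On minimum energy for robust Gaussian joint source-channel coding with a distortion-noise profile. IEEE Int. Symp. Inf. Theory, Aachen.

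Kropff, E., Carmichael, J.E., Moser, M.-B., Moser, E.I., 2015. Speed cells in the medial entorhinal cortex. Nature 523, 419–424.

Lev, O., Khina, A., 2021. Universal joint source-channel coding under an input energy constraint. arXiv:2109.02337.

Mathis, A., Herz, A.V.M., Stemmler, M., 2012. Optimal population codes for space: grid cells outperform place cells. Neural Comput. 24, 2280–2317.

Méasson, C., Montanari, A., Richardson, T., Urbanke, R., 2009. The generalized area theorem and some of its consequences. IEEE Trans. Inf. Theory 55, 4793–4821.

Reznic, Z., Feder, M., Zamir, R., 2006. Distortion bounds for broadcasting with bandwidth expansion. IEEE Trans. Inf. Theory 52, 3778–3788.

Skaggs, W.E., McNaughton, B.L., Gothard, K.M., Markus, E.J., 1993. An information-theoretic approach to deciphering the hippocampal code. Adv. Neural Inf. Process. Syst. 5, 1030–1037.

Stam, A.J., 1959. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Inf. Control 2, 101–112.

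Stensola, H., Stensola, T., Solstad, T., Frøland, K., Moser, M.-B., Moser, E.I., 2012. The entorhinal grid map is discretized. Nature 492, 72–78.

Susemihl, A., Meir, R., Opper, M., 2013. Dynamic state estimation based on Poisson spike trains: towards a theory of optimal encoding. J. Stat. Mech., P03009.

Taherzadeh, M., Khandani, A.K., 2008. Robust joint source-channel coding for delay-limited applications. arXiv:0805.4023.

Tian, C., Diggavi, S., Shamai, S., 2011. Approximate characterizations for the Gaussian source broadcast distortion region. IEEE Trans. Inf. Theory 57, 124–136.

Wei, X.-X., Prentice, J., Balasubramanian, V., 2015. A principle of economy predicts the functional architecture of grid cells. eLife 4, e08362.

Weiss Mosheiff, N., Agmon, H., Moriel, A., Burak, Y., 2016. An efficient coding theory for a dynamic trajectory predicts non-uniform allocation of grid cells to modules in the entorhinal cortex. arXiv:1601.02948.

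Zhang, T., 2006. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. Ann. Statist. 34, 2180–2210.

Ziv, J., 1970. The behavior of analog communication systems. IEEE Trans. Inf. Theory 16, 587–594.
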